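# Limits of PPV-Guaranteed Biomarker Combination Rules with Fewer Cases than Biomarkers

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies of a rare disease often have many controls and very few cases. Osom et al. (2026) proposed linear biomarker rules that maximize the true positive rate (TPR) under a positive predictive value (PPV) constraint. Their guarantee is model-free and holds the number $p$ of biomarkers fixed while the number $n$ of cases grows. We study how far such a guarantee extends when $n$ is much smaller than $p$, treating the control distribution as known.

Without a risk model, no procedure can reliably meet the constraint with TPR above $e^{-cp}$ when $n\le cp$, even if some linear rule meets it with TPR near one half. The logistic model behaves differently. Suppose that the log likelihood ratio has bounded second moments, and that the log-odds of the PPV target lies a fixed margin below the average log-odds of disease among cases. Then, for every control distribution with finite variance and no mass on hyperplanes, a number of cases independent of $p$ suffices for a linear rule to meet the constraint with prescribed probability. Between that number and $cp$, the best TPR that can be guaranteed is $\exp\{-\Theta(p/n)\}$. No sparsity is assumed. Some restriction on the target is necessary: above the average odds among cases, order $p/\log p$ cases can be required.

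## 1 Introduction

A screening rule for a rare cancer is useful only if enough of the patients it refers have the disease. Osom et al. (2026) formalized this requirement by maximizing TPR subject to $\mathrm{PPV}\ge\alpha$, building on the method of Meisner et al. (2021) for a false positive rate (FPR) constraint. Their Theorem 1 states that a smoothed linear rule is asymptotically feasible and optimal among linear rules, with no risk model assumed. In their pancreatic cancer study, complete data were available for 7,137 controls and only 32 cases. With a larger biomarker panel, such a study could easily have fewer cases than biomarkers.

Existing theory says little about that situation. Distribution-free bounds for constrained classification have errors of order $\sqrt{p/n}$, up to logarithms (Scott and Nowak, 2005; Kalan and Kpotufe, 2024). They are vacuous when $n<p$, as is the optimal bound for unconstrained classification (Mathiasen et al., 2026). Huang (2026) refines constraint control for linear rules in fixed dimension. Zhao et al. (2016) treat high dimensions through naive Bayes models and feature screening. Bleakley and Ramdas (2026) beat chance with one observation per class, which does not secure a prescribed PPV.

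A PPV constraint leaves room for improvement, because a rule can protect its PPV by referring fewer patients. In this paper we determine how much this helps.

- **Without a risk model**, it helps very little. For $n\le cp$, feasibility can force a TPR below $e^{-cp}$.
- **Under a logistic model**, with moderate signal and a target below the case-average log-odds, the number of cases needed for feasibility does not depend on $p$. The dimension affects only the TPR, whose optimal order is $\exp\{-\Theta(p/n)\}$. The biomarkers may be arbitrarily dependent, and normal controls are least favorable up to a constant in the exponent.
- **For targets above the case-average odds**, the dimension returns, even under a logistic model.

Several ingredients come from earlier work. Owen (2007) showed that logistic regression with unlimited controls depends on the cases only through their mean. We use the zonoid regions of Koshevoy and Mosler (1997). Our convex program is related to reduced convex hull classifiers (Bennett and Bredensteiner, 2000) and to top-rank optimization (Li et al., 2014). Alman et al. (2026) obtain purity from very small regions in order to reduce running time. The failure to recover a direction through an even link when $n\le cp$ is known (Mondelli and Montanari, 2019). Our lower bound needs more, since even a vanishing correlation with the true direction can yield a feasible rule.

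Section 2 describes the problem and an explicit rule. Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 The PPV constraint and the control mean of a rule

Let $D\in\{0,1\}$ be disease status, $p_1$ the prevalence, and $X\in\mathbb R^p$ the biomarkers. Write $P_1,P_0$ for the case and control distributions, and $E_1,E_0$ for their expectations. Let $r=dP_1/dP_0$ and $\ell=\log r$, so that
$$
\operatorname{logit}\operatorname{pr}(D=1\mid X)=\operatorname{logit}p_1+\ell(X).
$$
A rule $d:\mathbb R^p\to[0,1]$ has $\mathrm{TPR}=E_1d$ and $\mathrm{FPR}=E_0d$. For a target $\alpha\in(p_1,1)$, the constraint $\mathrm{PPV}\ge\alpha$ means that $\mathrm{TPR}>0$ and
$$
\mathrm{TPR}\ge\rho\,\mathrm{FPR},\qquad \rho=\frac{\alpha(1-p_1)}{(1-\alpha)p_1}>1. \tag{1}
$$

A *procedure* is given $P_0$ and $n$ independent cases $X_1,\dots,X_n$. It may randomize, and it returns a rule. PPV and TPR always refer to the population performance of the returned rule. Probabilities are over the training sample and the randomization.

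We assume that $P_0$ has finite second moments and gives no mass to hyperplanes. After an affine change of coordinates, it has mean zero and identity covariance. The logistic model then reads
$$
\ell(x)=\beta^Tx-\psi,\qquad \psi=\log E_0e^{\beta^TX}\ge0 .
$$
For a region $H$ with $P_0(H)>0$, call $z(H)=E_0(X\mid X\in H)$ its *control mean*. Let $\bar X$ and $\bar\ell$ be the averages of $X_i$ and $\ell(X_i)$ over the cases. Under the logistic model, Jensen's inequality gives
$$
\log\frac{\mathrm{TPR}(H)}{\mathrm{FPR}(H)}\ \ge\ \beta^Tz(H)-\psi\ =\ \bar\ell-\beta^T\{\bar X-z(H)\}. \tag{2}
$$
The scalar average $\bar\ell$ concentrates at a rate free of $p$. We therefore seek a halfspace, as large as possible, whose control mean imitates $\bar X$. An accurate estimate of $\beta$ is not needed.

For $0<t\le1$, define the zonoid region and its support function by
$$
Z_t=\{E_0[w(X)X]:0\le w\le 1/t,\ E_0w=1\},\qquad h_t(\theta)=\max_{z\in Z_t}\theta^Tz .
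$$
For $\theta\neq0$ and $t<1$, let $H(\theta,t)=\{x:\theta^Tx>q\}$, with $q$ chosen so that the FPR is $t$.

**Lemma 1.** *For $0<t<1$, the set $Z_t$ is compact and convex, with $0$ in its interior. For $\theta\ne0$, the control mean of $H(\theta,t)$ is the unique maximizer of $\theta^Tz$ over $Z_t$, and hence equals $\nabla h_t(\theta)$. Every boundary point of $Z_t$ is the control mean of a linear rule with FPR $t$.*

This is a standard property of zonoid regions. Appendix A gives a short proof.

### 2.2 Estimation of the linear rule

Osom et al. assume that the risk is bounded away from zero and one, so that the log-odds has a bounded range. In that setting there is an explicit rule. Let
$$
K=\{\theta:\theta^T(x-x')\le1\text{ for all }x,x'\text{ in the support of }P_0\},
$$
a compact, convex and symmetric set. Consider the concave maximization
$$
M(t)=\max_{\theta\in K}\{\theta^T\bar X-h_t(\theta)\}. \tag{3}
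$$
The objective compares the mean score of the cases with the mean score of the highest-scoring fraction $t$ of controls.

Given $\eta\in(0,1)$, let $\hat t$ be the largest $t\le1$ with $M(t)\le\eta$. If $\hat t=1$, refer everyone. Otherwise, let $\hat\theta$ solve (3) at $\hat t$, and refer the patients in $H(\hat\theta,\hat t)$. We call this the *mean-matching rule*.

## 3 Theoretical properties

We use the following conditions, with constants $B,\varepsilon>0$.

- **(C1)** $P_0$ has finite second moments and gives no mass to hyperplanes.
- **(C2)** $E_0\ell^2\le B^2$ and $E_1\ell^2\le B^2$.
- **(C3)** $\log\rho\le E_1\ell-\varepsilon$.
- **(C4)** The logistic model holds.

Condition (C1) allows arbitrary dependence and heavy tails. Condition (C2) limits the overall signal strength and does not require sparsity. Condition (C3) places the log-odds of the target at least $\varepsilon$ below the average log-odds of disease among cases.

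**Remark 1.** If some rule has TPR $\tau$ and $\mathrm{TPR}/\mathrm{FPR}=\rho'$, the data processing inequality gives $E_1\ell\ge\tau\log\rho'+(1-\tau)\log(1-\tau)$. Thus (C3) holds when a sufficiently sensitive rule clears the target with some room. For example, a TPR of 0.99 with a PPV of 4.2% at prevalence 1% gives $E_1\ell\ge1.40$, whereas $\log\rho\approx1.12$ for $\alpha=3\%$.

### 3.1 Guarantees under the logistic model

**Theorem 1.** *Assume (C1) and (C4), and suppose that $\ell$ varies by at most $B$ over the support of $P_0$. For all $n,p\ge1$ and $\delta\in(0,1)$, the mean-matching rule has the following properties.*

*a) Almost surely,*
$$
\operatorname{logit}\mathrm{PPV}\ \ge\ \frac1n\sum_{i=1}^n\operatorname{logit}\operatorname{pr}(D=1\mid X=X_i)-\eta B .
$$

*b) With probability at least $1-\delta$,*
$$
\log\frac1{\mathrm{FPR}}\le B+\frac2\eta\left\{\log2+\frac{p\log(1+4/\eta)+\log(1/\delta)}n\right\}.
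$$

*c) Suppose also that (C3) holds, $\eta=\varepsilon/(2B)$, and $n\ge2B^2\varepsilon^{-2}\log(1/\delta)$. Then, with probability at least $1-2\delta$, $\mathrm{PPV}\ge\alpha$ and the bound in b) holds for $\log(1/\mathrm{TPR})$.*

The same order can be attained without a bounded range.

**Theorem 2.** *For $B,\varepsilon>0$ and $\delta\in(0,1)$, there is a constant $C=C(B,\varepsilon,\delta)$ with the following property. For every $p$, every $n\ge8B^2/(\delta\varepsilon^2)$, and every $P_0$ satisfying (C1), there is a procedure returning a linear rule such that, whenever (C2)–(C4) hold,*
$$
\operatorname{pr}\left\{\mathrm{PPV}\ge\alpha,\ \mathrm{TPR}\ge e^{-C\lceil p/n\rceil}\right\}\ge1-\delta .
$$

The proof uses a minimax theorem and does not give an algorithm. Against any prior, we summarize the posterior mean of the coefficients using $O(p+n)$ nats of information about the sample. Few cases can lie in the top $e^{-C\lceil p/n\rceil}$ fraction of controls for a score carrying so little information. The controls in that fraction must therefore score as high as typical cases.

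### 3.2 Lower bounds

The next results apply to all procedures, including those that return nonlinear or randomized rules. Let $P_0=N(0,I_p)$. For a positive function $g$ and $v\in\mathbb R^p$, let $P_v$ have density $r_v(x)\propto g(v^Tx)$ with respect to $P_0$.

**Theorem 3.** *Fix $\rho>1$ and $\xi>0$, and consider either of the following settings.*

*a) $g(z)=e^{\Delta z}$ with $\Delta>0$, and $\Lambda=p/n$.*

*b) $g$ is even, continuous, and bounded away from zero and infinity, and $\Lambda=p$.*

*There is $c=c(\rho,\xi,g)>0$ such that, if $1\le n\le cp$, every procedure satisfies*
$$
\operatorname{pr}\left\{\mathrm{PPV}\ge\alpha,\ \mathrm{TPR}\ge e^{-c\Lambda}\right\}\le\frac1\rho+\xi
$$
*when $P_1=P_v$, for some $v$ with $\bigl|\|v\|-1\bigr|\le\xi$.*

Setting a) is logistic, with $E_1\ell=\Delta^2\|v\|^2/2$. It satisfies (C3) when $\Delta$ is large.

In setting b), both high and low values of one score indicate disease. Take $g$ to be a close positive approximation of $1\{|z|>z_0\}$, with $z_0$ large, and take $\xi$ small. Then (C3) holds, and the risk is continuous and bounded away from zero and one. The linear rule $1\{v^Tx>z_0\}$ has TPR at least 0.49 and $\mathrm{TPR}/\mathrm{FPR}\ge2\rho$. Once $n$ is a large multiple of $p$, uniform convergence over halfspaces yields a feasible rule with constant TPR. Below $cp$, Theorem 3 allows only an exponentially small TPR.

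Let $s_{\rm logit}(n,p)$ be the supremum of all $s$ with the following property: for every $P_0$ satisfying (C1), some procedure attains $\mathrm{PPV}\ge\alpha$ and $\mathrm{TPR}\ge s$ with probability at least $1-\delta$ whenever (C2)–(C4) hold. Define $s_{\rm free}(n,p)$ in the same way, replacing (C4) by the existence of a feasible linear rule with TPR at least 0.49. The supremum of the empty set is zero. Theorems 2 and 3 give the following.

**Corollary 1.** *Fix $\rho>1$, $\varepsilon>0$ and $0<\delta<1-1/\rho$. Fix $B$ sufficiently large in terms of $\rho$ and $\varepsilon$. There are $c,C>0$ such that, for $8B^2/(\delta\varepsilon^2)\le n\le cp$,*
$$
e^{-Cp/n}\le s_{\rm logit}(n,p)\le e^{-cp/n},\qquad s_{\rm free}(n,p)\le e^{-cp}.
$$

Condition (C3) compares the target with the geometric mean of the odds among cases. Above the arithmetic mean, a dimension-free number of cases no longer suffices, however small a TPR is accepted.

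**Theorem 4.** *Fix $\Delta>0$ and $\rho>e^{\Delta^2}$. Let $p\to\infty$ with $n=o(p/\log p)$. For every sequence of procedures, there are pairs $(P_0,P_1)$ satisfying (C1), (C4), and (C2) with $B$ depending only on $\Delta$, such that*

*a) $E_1r\to e^{\Delta^2}$;*

*b) some linear rule has $\mathrm{TPR}/\mathrm{FPR}\ge2\rho$ and TPR bounded away from zero;*

*c) the returned rule has $\operatorname{pr}(\mathrm{PPV}\ge\alpha)\le e^{\Delta^2}/\rho+o(1)$.*

## 4 Discussion

A model-free PPV guarantee with appreciable sensitivity requires a number of cases proportional to the number of biomarkers, even with unlimited controls. Under (C1)–(C4), feasibility requires only a fixed number of cases, and further cases raise the sensitivity at the rate in Corollary 1. At $n=p/\log p$, for example, the logistic model allows a TPR that is polynomially small in $p$, while the model-free TPR is exponentially small.

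The positive results depend on the model and on (C3). They cannot be replaced by validation on held-out cases, since a rule with TPR much smaller than $1/n$ will usually refer none of them. They also take $P_0$ as known, and their constants are too large for sample size planning. The examples in Theorem 3 have normal controls, so they do not meet the Lipschitz quantile condition (A4) of Osom et al.

Three questions remain. We have not located the threshold for the target between the geometric and arithmetic means of the odds. We do not know whether $O(p/\log p)$ cases suffice above it. Finally, the example in Theorem 3a) has unbounded log-odds, so we have proved the order $p/n$ sharp under (C2), but not within the smaller class of Theorem 1.

# Supplementary Material

## Appendix A (Proof of Lemma 1)

The admissible weights $w$ form a convex, weak\* compact subset of $L^\infty(P_0)$. Since $X$ is integrable, $Z_t$ is convex and compact.

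Let $H=H(\theta,t)$ have threshold $q$. For every admissible $w$,
$$
(\theta^Tx-q)\{1_H(x)/t-w(x)\}\ge0 .
$$
Integration gives $\theta^Tz(H)\ge\theta^TE_0(wX)$. The bounding hyperplane has no mass, so equality forces $w=1_H/t$ almost surely. This proves uniqueness.

Taking $w=1$ shows that $h_t(\theta)>0$ for all $\theta\ne0$, so $0$ is an interior point. A support function is differentiable wherever its maximizer is unique. Finally, every boundary point of $Z_t$ maximizes some nonzero linear function. ∎

## Appendix B (Proof of Theorem 1)

The value $h_t(\theta)$ is the average of the upper $t$ fraction of the distribution of $\theta^TX$. It is jointly continuous in $(t,\theta)$ and nonincreasing in $t$. As $t\downarrow0$, it increases to the supremum of $\theta^Tx$ over the support, which is at least $\theta^T\bar X$ almost surely. Thus $M$ is continuous and nondecreasing, and $M(t)\to0$ by Dini's theorem. Hence $\hat t$ exists.

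**Proof of a).** Suppose that $\hat t<1$. Then $M(\hat t)=\eta>0$, so $\hat\theta\ne0$. Let $\hat z$ be the control mean of the rule. By Lemma 1 and first-order optimality in (3),
$$
\theta^T(\bar X-\hat z)\le\hat\theta^T(\bar X-\hat z)=\eta\qquad\text{for all }\theta\in K .
$$
If $\hat t=1$, then $\hat z=0$, and $\theta^T(\bar X-\hat z)\le\eta$ follows from $M(1)\le\eta$. In both cases, take $\theta=\beta/B\in K$ and apply (2).

**Proof of b).** Define $t$ by equality in the stated bound. A volume argument in the span of $K$ gives a set $\mathcal N\subset K$ with
$$
K\subset\mathcal N+(\eta/2)K,\qquad |\mathcal N|\le(1+4/\eta)^p .
$$
Both $\bar X$ and $Z_t$ lie in the closed convex hull of the support. Therefore $M(t)>\eta$ implies that $\theta^T\bar X-h_t(\theta)>\eta/2$ for some nonzero $\theta\in\mathcal N$.

Let $q$ be the threshold of $H(\theta,t)$. Since $h_t(\theta)\ge q$ and $\theta^TX_i-q\le1$, more than $\eta n/2$ cases must then lie in $H(\theta,t)$. The range condition and $E_0r=1$ give $r\le e^B$, so each case lies there with probability at most $e^Bt$. Hence
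$$
\operatorname{pr}(\hat t<t)\le(1+4/\eta)^p\,2^n\,(e^Bt)^{\eta n/2}=\delta .
$$

**Proof of c).** Hoeffding's inequality gives $\bar\ell\ge E_1\ell-\varepsilon/2$ with probability at least $1-\delta$. On that event, a) and (C3) give $\mathrm{TPR}\ge\rho\,\mathrm{FPR}$. Combine this with b). ∎

## Appendix C (Proof of Theorem 2)

**Lemma 2.** *For $B,\varepsilon'>0$, there is $C=C(B,\varepsilon')$ such that the following holds under (C1), for all $n$ and $p$. Put $J=\lceil p/n\rceil$ and $t=e^{-CJ}$. There is a statistic $\hat z\in Z_t$ with*
$$
E\{\beta^T(\bar X-\hat z)\}_+\le\varepsilon'
$$
*for every logistic model satisfying (C2).*

**Proof.** Write $X^n=(X_1,\dots,X_n)$. Condition (C2) gives
$$
\|\beta\|\le B,\qquad \mathrm{KL}(P_1\|P_0)\le B,\qquad E_1(\beta^TX)^2\le4B^2, \tag{4}
$$
because $\|\beta\|^2=\operatorname{var}_0\ell$ and $0\le\psi=-E_0\ell\le B$. We also use the standard inequality
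$$
Q(A)\le\frac{\mathrm{KL}(Q\|P)+\log2}{\log\{1/P(A)\}} . \tag{5}
$$

*Step 1: reduction to a prior.* The measurable maps $\hat z$ into $Z_t$ form a convex, weak\* compact subset of $L^\infty(P_0^n;\mathbb R^p)$. An opponent chooses a finitely supported prior $\pi$ on the admissible $\beta$, together with measurable functions $0\le a_\beta(X^n)\le\pi(\beta)$. These choices form a convex set. The payoff
$$
\sum_\beta E_\beta\left[a_\beta(X^n)\,\beta^T(\hat z-\bar X)\right]
$$
is affine in each player's choice and weak\* continuous in $\hat z$. Under these conditions, the minimax theorem (Fan, 1953) allows the maximum over $\hat z$ and the infimum over the opponent to be exchanged.

It therefore suffices to obtain payoff at least $-\varepsilon'$ against each fixed opponent. A single $\hat z$ then does so against all opponents. Taking a point prior and $a_\beta=1\{\beta^T\hat z<\beta^T\bar X\}$ gives the lemma.

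Fix an opponent. Draw $\beta\sim\pi$, then $X^n$, then a Bernoulli variable $V$ with mean $a_\beta(X^n)/\pi(\beta)$. Put $b=V\beta$ and $\bar b=E(b\mid X^n)$. The payoff is $E\,\bar b^T(\hat z-\bar X)$. We may randomize $\hat z$, since its conditional mean given $X^n$ lies in $Z_t$ and has the same payoff.

*Step 2: a summary carrying little information.* Given $X^n$, draw $b_1,\dots,b_J$ independently from the conditional law of $b$. Their average $\tilde b$ satisfies $E\|\bar b-\tilde b\|^2\le B^2/J$, as in Maurey's sampling argument (Pisier, 1981). For a constant $\eta>0$ and an independent $W\sim N(0,I_p)$, set
$$
\sigma^2=\frac{\eta^2}{pJ},\qquad \hat b=\bar b+\sigma W,\qquad Y=(b_1,\dots,b_J,\hat b).
$$

Write $I$ for mutual information. By (4),
$$
I(\beta;X^n)+\mathrm{KL}(P_{X^n}\|P_0^n)\le nB .
$$
Since $V$ is binary, $I(b;X^n)\le nB+\log2$. Conditional independence then gives
$$
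I(b_1,\dots,b_J;X^n)\le J(nB+\log2).
$$
The Gaussian maximum entropy bound, applied to $\hat b-\tilde b$, gives
$$
I(\hat b;X^n\mid b_1,\dots,b_J)\le\frac p2\log\left(1+\frac{B^2/J}{p\sigma^2}\right)=\frac p2\log\left(1+\frac{B^2}{\eta^2}\right).
$$
Relative entropy with respect to a product measure is superadditive. Hence
$$
\frac1n\sum_{i=1}^nE\,\mathrm{KL}(P_{X_i\mid Y}\|P_0)
\le\frac{I(Y;X^n)+\mathrm{KL}(P_{X^n}\|P_0^n)}n
\le J\left\{2B+1+\tfrac12\log(1+B^2/\eta^2)\right\}. \tag{6}
$$

*Step 3: few cases exceed the threshold.* This step controls selection bias through information, in the manner of Russo and Zou (2016). For $\zeta\in(0,1)$, put
$$
C=\frac{2B+2+\frac12\log(1+B^2/\eta^2)}\zeta,\qquad R=e^{(B+1)/\zeta},\qquad T=\{x:\|x\|^2\le Rp\}.
$$
Then $P_0(T^c)\le1/R$ and $t<P_0(T)$. Choose $q=q(Y)$ so that
$$
A_Y=T\cap\{x:\hat b^Tx>q\}
$$
has control probability $t$.

Let $i$ be an independent uniform index in $\{1,\dots,n\}$. By (5) and (6), $\operatorname{pr}(X_i\in A_Y)\le\zeta$. By (4) and (5), $\operatorname{pr}(X_i\notin T)\le\zeta$. On the event $X_i\in T\setminus A_Y$,
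$$
\bar b^TX_i\le q_++\sigma|W^TX_i| .
$$
Conditional Jensen and (4) give $E(\bar b^TX_i)^2\le4B^2$. Applying Cauchy–Schwarz on the complementary event, we obtain
$$
E\,\bar b^T\bar X\le Eq_++\eta\sqrt R+2B\sqrt{2\zeta}. \tag{7}
$$

*Step 4: the added noise has little effect.* Let $\hat z=z(A_Y)$ if $q>0$, and $\hat z=0$ otherwise. Then $\hat z\in Z_t$ and $\hat b^T\hat z\ge q_+$. For $\lambda>0$, Jensen's inequality gives
$$
\lambda W^T\hat z\le\log\left\{1+t^{-1}\int_Te^{\lambda W^Tx}\,dP_0(x)\right\}.
$$
The right side has expectation at most $2CJ+\lambda^2Rp/2$. Optimizing over $\lambda$ gives $E\,W^T\hat z\le2\sqrt{CJRp}$. Thus
$$
E\,\bar b^T\hat z\ge Eq_+-2\eta\sqrt{CR}. \tag{8}
$$

By (7) and (8), the payoff is at least $-2B\sqrt{2\zeta}-3\eta\sqrt{CR}$. First choose $\zeta$ so that $2B\sqrt{2\zeta}\le\varepsilon'/2$. Since $C$ grows only logarithmically as $\eta\to0$, we can then choose $\eta$ so that $3\eta\sqrt{CR}\le\varepsilon'/2$. Both choices depend only on $B$ and $\varepsilon'$. ∎

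**Proof of Theorem 2.** Apply Lemma 2 with $\varepsilon'=\varepsilon\delta/4$. By the Markov and Chebyshev inequalities, with probability at least $1-\delta$,
$$
\beta^T(\bar X-\hat z)\le\varepsilon/2\qquad\text{and}\qquad\bar\ell\ge E_1\ell-\varepsilon/2 .
$$
On this event, (C3) gives $\beta^T\hat z-\psi\ge\log\rho$. In particular, $\beta^T\hat z>0$.

Multiply $\hat z$ by the factor, at least one, that moves it to the boundary of $Z_t$. If $\hat z=0$, use any fixed boundary point. Return the linear rule that has this point as its control mean, which exists by Lemma 1. On the event above, the scaling does not decrease $\beta^T\hat z$. The first inequality in (2) therefore gives $\mathrm{TPR}\ge\rho\,\mathrm{FPR}=\rho t$. ∎

## Appendix D (Proof of Theorem 3)

Fix a small $\gamma>0$. We will choose $\lambda\in(0,\min\{\xi,1/4\})$ small in terms of $\gamma$ and $g$, and then choose $c$ small in terms of all these constants. Let $\mathcal G=\{|\|v\|-1|\le\lambda\}$. Internal randomness is counted as part of the data.

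In each setting we construct a prior on $v$, a data event $\mathcal F$, and a data-dependent set $A\subset\mathbb R^p$. Both $\mathcal F$ and $\mathcal G$ will have probability at least $1-\gamma$. On $\mathcal F$ we will have
$$
P_0(A)\le3e^{-c_1\Lambda},\qquad E\{r_v(x)1_{\mathcal G}\mid\text{data}\}\le1+\gamma\quad\text{for }x\notin A, \tag{9}
$$
where $c_1>0$ does not depend on $c$.

These properties imply the theorem. In both settings $E_0r_v^2$ is bounded on $\mathcal G$, and $\Lambda\ge1/c$. For small $c$, Cauchy–Schwarz therefore gives $P_v(A)\le\gamma e^{-c\Lambda}$ on $\mathcal F\cap\mathcal G$. On this event, a feasible rule $d$ with $\mathrm{TPR}\ge e^{-c\Lambda}$ must satisfy
$$
\int_{A^c}d(x)\,r_v(x)\,dP_0(x)\ge(1-\gamma)\rho\,\mathrm{FPR}(d).
$$
By (9) and the conditional Markov inequality, the probability that $\mathcal G$ holds and the procedure returns such a rule is at most
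$$
\gamma+\frac{1+\gamma}{(1-\gamma)\rho}.
$$
Dividing by $\operatorname{pr}(\mathcal G)\ge1-\gamma$ and taking $\gamma$ small gives the required $v$.

**Proof of a).** Take $v\sim N(0,I_p/p)$ and $\beta=\Delta v$. Since $p\ge1/c$, we have $\operatorname{pr}(\mathcal G)\ge1-\gamma$ for small $c$. The cases are $N(\beta,I_p)$, and the posterior of $\beta$ is $N(m,\kappa I_p)$, where
$$
\kappa=\frac{\Delta^2}{p+n\Delta^2},\qquad m=\kappa\sum_{i=1}^nX_i,\qquad E\|m\|^2\le\frac{\Delta^4n}p .
$$
The predictive law of a new case is $N\{m,(1+\kappa)I_p\}$. Using $\log(1+\kappa)\ge\kappa/(1+\kappa)$, we find
$$
E\left(e^{\beta^Tx-\|\beta\|^2/2}\,\middle|\,\text{data}\right)\le\exp\left\{\frac{\kappa(\|x\|^2-p)/2+m^Tx}{1+\kappa}\right\}. \tag{10}
$$

Let $\mathcal F=\{\|m\|^2\le\Delta^4n/(\gamma p)\}$, which has probability at least $1-\gamma$. Let
$$
A=\{x:\|x\|^2>p+2\lambda p/\Delta^2\}\cup\{x:m^Tx>\lambda\}.
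$$
On $\mathcal F$, normal and chi-squared tail bounds give $P_0(A)\le2e^{-c_1p/n}$. Outside $A$, the right side of (10) is at most $e^{2\lambda}\le1+\gamma$. This proves (9).

**Proof of b).** Let $Z\sim N(0,1)$ and $\nu(s)=Eg(sZ)$. Scale $g$ so that $\nu(1)=1$, and put $R=\sup g/\inf g$. Then $r_v(x)=g(v^Tx)/\nu(\|v\|)\le R$.

Take the prior whose density with respect to $N(0,I_p/p)$ is proportional to $\nu(\|v\|)^n$. This density is at most $R^n$, while $\mathcal G^c$ has normal probability exponentially small in $p$. Hence $\operatorname{pr}(\mathcal G)\ge1-\gamma$ for small $c$.

Let $\mathbf X$ be the $n\times p$ matrix of cases, and put $\Sigma=\mathbf X\mathbf X^T/p$. The factors $\nu(\|v\|)$ cancel in the posterior. The component of $v$ orthogonal to the cases therefore remains normal, with variance $1/p$ in each direction. It is independent of $a=\mathbf Xv$, whose posterior density is proportional to
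$$
\exp(-a^T\Sigma^{-1}a/2)\prod_{i=1}^ng(a_i).
$$

Let $\mathcal F=\{\|\Sigma^{-1}-I_n\|_{\rm op}\le1/(6R)\}$. Given $v$, the cases are standard normal except in the direction $v$. So $\mathbf X$ can be coupled to a standard normal matrix, with a rank-one difference of expected squared norm at most $(R+1)n$. The singular values of the normal matrix lie within $\sqrt n+s$ of $\sqrt p$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001). Thus $\operatorname{pr}(\mathcal F)\ge1-\gamma$ for small $c$.

On $\mathcal F$, we bound the posterior covariance of $a$ by the decomposition of Bauerschmidt and Bodineau (2019). The matrix
$$
\Gamma=\{1+1/(3R)\}I_n-\Sigma^{-1}
$$
has eigenvalues in $[1/(6R),1/(2R)]$. Draw $y\mid a\sim N(\Gamma a,\Gamma)$. Given $y$, the coordinates $a_i$ are independent, with densities
$$
g(a_i)\exp\left[-\{1+1/(3R)\}a_i^2/2+y_ia_i-\phi(y_i)\right],
$$
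where $\phi$ is the log normalizing constant. Each density is at most $R$ times a normal density of variance below one. Hence its variance satisfies $0\le\phi''\le R$.

Up to a constant, the negative log density of $y$ is $y^T\Gamma^{-1}y/2-\sum_i\phi(y_i)$. Its Hessian is at least $RI_n$. The Brascamp–Lieb (1976) inequality then gives $\operatorname{var}f(y)\le R^{-1}E\|\nabla f(y)\|^2$ for smooth $f$. Since $g$ is even, $a$ has posterior mean zero. For every $u\in\mathbb R^n$, it follows that
$$
E\{(u^Ta)^2\mid\text{data}\}\le R\|u\|^2+\operatorname{var}\left\{\sum_iu_i\phi'(y_i)\right\}\le2R\|u\|^2. \tag{11}
$$

Let $\Pi$ be the projection onto the span of the cases, and set
$$
A=\{x:\|\Pi x\|^2>\lambda p\}\cup\{x:|\|x\|^2-p|>\lambda p\}.
$$
For $c\le\lambda/2$, chi-squared tail bounds give $P_0(A)\le3e^{-c_1p}$.

For $x\notin A$, write $\Pi x=\mathbf X^Tu$. On $\mathcal F$ we have $\Sigma\succeq I_n/2$, so $\|u\|^2\le2\lambda$. Under the posterior, $v^Tx$ is distributed as $u^Ta+sZ$, where $Z$ is independent of $a$ and $|s^2-1|\le2\lambda$. By (11), $u^Ta$ has second moment at most $4R\lambda$.

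The function $(\mu,s)\mapsto Eg(\mu+sZ)$ is bounded and continuous, and it equals one at $(0,1)$. For small $\lambda$, we therefore have
$$
E\{g(v^Tx)\mid\text{data}\}\le\sqrt{1+\gamma},
$$
and also $\nu(\|v\|)\ge1/\sqrt{1+\gamma}$ on $\mathcal G$. This proves (9). ∎

## Appendix E (Proof of Theorem 4)

Let $N=p^3$. Draw centers $x_1,\dots,x_N\sim N(0,I_p)$ and $\beta\sim N(0,\Delta^2I_p/p)$, all independently. Let $P_0$ be the law of $x_j+U$, where $j$ is a uniform index and $U$ is uniform on the ball of radius $p^{-2}$. Define $P_1$ by
$$
r(x)=e^{\beta^Tx-\|\beta\|^2/2}/V,\qquad V=E_0e^{\beta^TX-\|\beta\|^2/2}.
$$
Conditions (C1) and (C4) hold. Given $\beta$, the scores $\beta^Tx_j$ are independent $N(0,\|\beta\|^2)$, and $\|\beta\|\to\Delta$ in probability. By the law of large numbers, in probability,
$$
E_0\ell^2,\ E_1\ell^2\to\Delta^2+\Delta^4/4,\qquad E_1r\to e^{\Delta^2}.
$$
The rule $1\{\beta^Tx>\Delta z_0\}$ has limiting TPR $1-\Phi(z_0-\Delta)$ and limiting FPR $1-\Phi(z_0)$, where $\Phi$ is the standard normal distribution function. Their ratio exceeds $2\rho$ for a large fixed $z_0$.

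Reveal all centers to the procedure, together with the index $j_i$ and displacement $U_i$ of each case. Call the resulting joint law $\mathbb P$. Define a second law $\mathbb Q$ with the same prior on $\beta$. Under $\mathbb Q$, the indices are sampled uniformly without replacement and the displacements are uniform. The sampled centers are $N(\beta,I_p)$, and the other centers are $N(0,I_p)$. On distinct indices,
$$
\frac{d\mathbb P}{d\mathbb Q}=\frac{N(N-1)\cdots(N-n+1)}{N^n}\,V^{-n}\prod_{i=1}^ne^{\beta^TU_i}.
$$
Under $\mathbb Q$,
$$
V=1+O_P(N^{-1/2}+n/N+p^{-2})=1+o_P(1/n).
$$
The density ratio therefore tends to one in $\mathbb Q$-probability, and the total variation distance between $\mathbb P$ and $\mathbb Q$ tends to zero.

Under $\mathbb Q$, the posterior bound (10) holds with $m=\kappa\sum_ix_{j_i}$. Let $m_j$ be $m$ with the term $\kappa x_j$ removed if it is present. We have
$$
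\max_j\bigl|\|x_j\|^2/p-1\bigr|=o_P(1),\qquad \max_j\|m_j\|=O_P(\sqrt{n/p}).
$$
Given $\beta$ and the indices, $x_j$ is independent of $m_j$ and is normal with identity covariance and mean $0$ or $\beta$. A union bound gives
$$
\max_jm_j^Tx_j=O_P\{\sqrt{n\log N/p}\}=o_P(1).
$$
Also $\kappa\|x_j\|^2\le\Delta^2+o_P(1)$, uniformly in $j$. By (10),
$$
\max_jE_{\mathbb Q}\left(e^{\beta^Tx_j-\|\beta\|^2/2}\,\middle|\,\text{data}\right)\le e^{\Delta^2}+o_P(1).
$$

For any returned rule with positive FPR, the ratio $\mathrm{TPR}/\mathrm{FPR}$ equals $1+o_P(1)$ times a weighted average of the values $e^{\beta^Tx_j-\|\beta\|^2/2}$. The weights depend only on the revealed data. The conditional Markov inequality gives
$$
\operatorname{pr}(\mathrm{PPV}\ge\alpha)\le e^{\Delta^2}/\rho+o(1)
$$
under $\mathbb Q$, and hence under $\mathbb P$.

Finally, restrict the centers and $\beta$ to an event of probability tending to one on which (C2), a) and b) hold. Some pair in this event satisfies c). ∎
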